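# A pairwise Mallows criterion for heteroskedastic regressions with many regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose a feasible Mallows criterion for linear regressions with independent heteroskedastic errors and possibly numerous regressors. It compares models in pairs, using products of their residuals with those of a large reference model. We impose the moment and risk conditions used for the infeasible criterion, and require a suitably weighted approximation error of the reference model to vanish. The criterion is then asymptotically optimal, for a signal of any strength, if the leverages of the best model and the reference model have sums bounded above by a constant less than one. The number of models may grow, and the minimal risk may diverge slowly. For higher leverages, a suitably tuned criterion is optimal under an explicit condition on the design. For nested models inside a reference model whose leverages are bounded away from one, this condition is necessary for any rule to be uniformly optimal.

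Keywords: model selection, Mallows criterion, conditional heteroskedasticity, many regressors, identification.

## 1 Introduction and setup

Under homoskedasticity and suitable regularity conditions, the criterion of Mallows (1973) selects a regression whose prediction risk is asymptotically the smallest available (Li, 1987). Andrews (1991) extended this property to heteroskedastic errors, for a criterion that involves the unknown error variances. Cross-validation and Eicker–White penalties avoid these unknowns when leverages are small (Andrews, 1991; Hansen and Racine, 2012; Liu and Okui, 2013). This excludes regressor sets comparable in size to the sample.

The closest earlier result is that of Anatolyev (2021), who covers such sets by using the variance estimates of Kline, Saggio and Sølvsten (2020) and Jochmans (2022). His theorem requires finitely many models, all with risk of at least order $n$, and a square integrable regression function. It also requires a nearly correct largest model with leverages bounded away from one. In related work, Spokoiny and Willrich (2015) select among ordered estimators under unknown heteroskedasticity, with an oracle bound that contains a payment for adaptation. Peng (2026) obtains minimax rates for Mallows averaging with IID sub-Gaussian errors whose variance enters the criterion. These results do not determine which many-regressor designs permit optimal selection under unknown heteroskedasticity.

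We modify the feasible criterion and address this question. Theorem 1 gives optimality under Anatolyev's assumptions and well beyond them. Given an accurate enough reference model, it allows a growing number of models and slowly diverging risks. Under a condition on the design, it also allows an unrestricted signal. Theorem 2 shows that this condition is necessary for nested models when the reference leverages are bounded away from one, and gives a counterpart for non-nested models. Theorem 3 finds the necessary and sufficient replacement for that leverage bound when the squared signal and the minimal risk are of order $n$.

We condition on the regressors and write

$$y_i=g_i+e_i,\qquad i=1,\dots,n,$$

where the $e_i$ are independent with mean zero and variances $\sigma_i^2$, collected in the vector $\sigma^2$. A finite set $Q$ indexes linear models with distinct column spaces, each estimated by OLS. Model $q$ has dimension $p(q)$, projection matrix $P(q)$, annihilator $M(q)=I_n-P(q)$, residuals $\hat e(q)=M(q)y$, and leverage vector $h(q)$, the diagonal of $P(q)$. Its prediction risk is

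$$R(q)=E\|P(q)y-g\|^2=\|M(q)g\|^2+h(q)'\sigma^2 .$$

Let $q^*$ minimize $R(q)$ over $Q$, and put $R^*=R(q^*)$.

A *reference model* $\bar q$, normally the largest candidate, supplies the matrices $\bar P$ and $\bar M$ and the leverages $\bar h$. It need not belong to $Q$. All objects may depend on $n$. We write $\circ$ for the elementwise product and $\|\cdot\|$ for the Euclidean or spectral norm.

## 2 Generalized and pairwise Mallows criteria

The infeasible generalized Mallows criterion is

$$GC_p^0(q)=\|\hat e(q)\|^2+2h(q)'\sigma^2. \tag{1}$$

Anatolyev (2021) replaces $\sigma_i^2$ by

$$\hat\sigma_i^2=y_i\hat e_i(\bar q)/\bar M_{ii}, \tag{2}$$

or by a version with $y_i$ demeaned. The noise in (2) increases with $g_i$, even when $g$ is fitted perfectly by the competing models.

For any symmetric matrix $W$,

$$E\left[(Wy)\circ(\bar My)\right]=K\sigma^2+(Wg)\circ(\bar Mg),\qquad K=W\circ\bar M. \tag{3}$$

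The choice $W=I_n$ leads to (2). The choice $W=\bar M$ leads to the estimator of Hartley, Rao and Kiefer (1969), studied with many regressors by Cattaneo, Jansson and Newey (2018) and Dobriban, Su, Yang and Zhang (2018). It needs $\bar M\circ\bar M$ to be invertible, which is guaranteed when leverages are below one half. Chen (2026) relates the kernel of this matrix to identification from residuals.

We build $W$ from the two models being compared. Then $\|Wg\|^2$ is bounded by the larger of their risks, however large $g$ is. Define the *margin* of model $q$ by

$$\kappa(q)=\min_i\{1-h_i(q)-\bar h_i\}.$$

For $q\ne r$, put

$$\ell=h(q)-h(r),\qquad \pi=p(q)+p(r),\qquad H=\max\{\|h(q)\|_\infty,\|h(r)\|_\infty\},$$

and $K_{qr}=\tfrac12\{M(q)+M(r)\}\circ\bar M$. For a tuning parameter $\lambda\in(0,1/2]$, let

$$F_\lambda(q,r)=\min_{d\in\mathbb R^n}\left\{\|\ell-K_{qr}d\|_1+\lambda\|d\|^2/H\right\}. \tag{4}$$

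To estimate the penalty difference $\ell'\sigma^2$, choose $W$ and weights $d$ as follows, with $K=W\circ\bar M$.

*Case 1: $\max\{\kappa(q),\kappa(r)\}\ge\lambda$.* Let $s$ be the model with the larger margin, with ties resolved by index. Take $W=M(s)$ and $d=K^{-1}\ell$. The inverse exists by Lemma 2 in the Appendix.

*Case 2: both margins are below $\lambda$.* Take $W=\frac12\{M(q)+M(r)\}$, and let $d$ be the unique minimizer in (4).

The remainder $\rho=\ell-Kd$ is zero in Case 1. In Case 2 we handle it by a bounded version of (2). Let $\tilde y_i$ be $y_i$ winsorized at $\pm1/\lambda$, and set

$$\hat\Delta(q,r)=\sum_{i=1}^n\left\{d_i(Wy)_i+\frac{\rho_i\tilde y_i}{\max\{\bar M_{ii},\lambda^4\}}\right\}\hat e_i(\bar q). \tag{5}$$

In Case 1, this is exactly unbiased for $\ell'\sigma^2$ if either model $s$ or the reference model is correct. Finally, let

$$T(q,r)=\|\hat e(q)\|^2-\|\hat e(r)\|^2+2\hat\Delta(q,r),\qquad T(q,q)=0,$$

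so that $T(r,q)=-T(q,r)$. The *pairwise Mallows criterion* and the selected model are

$$PC_p(q)=\max_{r\in Q}T(q,r),\qquad \hat q\in\arg\min_{q\in Q}PC_p(q). \tag{6}$$

With $\ell'\sigma^2$ in place of $\hat\Delta$, (6) would equal (1) up to a constant. Minimizing the worst pairwise comparison is a known device (e.g., Baraud, Birgé and Sart, 2017). So is choosing weights by a convex bias–variance program (e.g., Donoho, 1994).

## 3 Asymptotic optimality

We measure the size of a vector $v$ relative to the risks by

$$S(v)=\min\{\omega\|v\|,\ \|v\|_\infty\},\qquad \omega^2=\max_{q\in Q}\frac{\|h(q)\|_\infty}{R(q)} .$$

**Assumption 1** *There are positive constants $\underline C_\sigma$, $\overline C_e$ and a real $m\ge2$, not depending on $n$, such that*

*(i) $\sigma_i^2\ge\underline C_\sigma$ and $E|e_i|^{2m}\le\overline C_e$ for all $i$;*

*(ii) $\nu\equiv\sum_{q\in Q}R(q)^{-m/2}\to0$;*

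*(iii) $\mu\equiv S(\bar Mg)\to0$.*

Parts (i) and (ii) are the Li–Andrews conditions for the infeasible criterion. For nested models and $m>2$, part (ii) is equivalent to $R^*\to\infty$, because $R(q)\ge\max\{R^*,\underline C_\sigma p(q)\}$. Part (iii) holds in each of the following situations:

- The approximation error $\bar Mg$ vanishes uniformly over observations.
- $\|\bar Mg\|^2=o(R^*)$.
- $\|\bar Mg\|^2=o(n)$ and $\|h(q)\|_\infty=O(p(q)/n)$ uniformly in $q$, whatever the order of $R^*$.
- The candidates lie inside the reference model and their leverages vanish uniformly. Misspecification is then unrestricted.

We use two conditions that involve only the design. The first says that penalty differences can be approximated with moderate weights:

$$\lim_{\lambda\downarrow0}\ \limsup_{n\to\infty}\ \max_{q\ne r}\frac{F_\lambda(q,r)}{p(q)+p(r)+1/\lambda}=0. \tag{7}$$

The second says that the candidates have similar leverages on observations that the reference model fits almost perfectly:

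$$\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \max_{q\ne r}\frac1n\sum_{i:\,\bar M_{ii}\le t}|h_i(q)-h_i(r)|=0. \tag{8}$$

**Theorem 1.** Let Assumption 1 hold, and let $\hat q$ be given by (6).

(a) If $\kappa(q^*)\ge\underline C_\kappa$ and $\lambda\le\underline C_\kappa$ for a constant $\underline C_\kappa>0$, then

$$\frac{R(\hat q)}{R^*}=1+O_P(\mu+\nu^{1/m}).$$

(b) Let $\lambda\to0$ and $\lambda^{-6}(\mu+\nu^{1/m})\to0$. Then $R(\hat q)/R^*\xrightarrow{P}1$ under any one of the following conditions:

- (b1) condition (7) holds;
- (b2) $\min_i\bar M_{ii}$ is bounded away from zero and $S(g)=O(1)$;
- (b3) condition (8) holds, $\|g\|^2=O(n)$, and $R^*/n$ is bounded away from zero.

The proof, in the Appendix, gives a finite-sample bound. Parts (a) and (b1) impose no bound on the signal. Part (a) places its margin requirement only on the best candidate, and admits any sequence $\lambda\to0$.

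Under the assumptions of Anatolyev (2021), we have $m=2$, $\nu=O(1/n)$, $S(g)=O_P(1)$, and $\mu=O_P(n^{-\gamma})$ for some $\gamma>0$. The finite-sample bound is conditional on the regressors, so orders in probability suffice. Hence (b2) with $\lambda=1/\log n$ covers that entire setting.

## 4 Necessity of the design conditions

In this section the errors are normal, and every candidate is contained in the reference model. Let $\Theta(Q,\varepsilon)$ be the set of all $(g,\sigma^2)$ such that

$$1/2\le\sigma_i^2\le3/2\ \text{ for all } i,\qquad \mu\le\varepsilon,\qquad \nu\le\varepsilon\ \text{ with } m=4.$$

We say that $Q$ *admits optimal selection* if, for every positive sequence $\varepsilon_n\to0$, some rule $\hat q$ satisfies

$$\sup_{\Theta(Q,\varepsilon_n)}\Pr\{R(\hat q)>(1+t)R^*\}\to0\qquad\text{for all }t>0. \tag{9}$$

The rule may be any function of the data and of $\varepsilon_n$. For a subcollection of $Q$, the quantities $R^*$, $\mu$ and $\nu$ are computed over that subcollection, and the reference model stays the same.

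**Theorem 2.** Suppose that $\min_i\bar M_{ii}\ge\underline C_M$ for a constant $\underline C_M>0$.

(a) If the candidates are nested, $Q$ admits optimal selection if and only if (7) holds.

(b) For arbitrary candidates, every sequence of subcollections of $Q$ admits optimal selection if and only if (7) holds.

**Theorem 3.** Suppose that $\bar q\in Q$ and $|Q|=o(n^2)$. Restrict $\Theta(Q,\varepsilon)$ further by $\|g\|^2\le2n$ and $R^*\ge\underline C_Rn$. Then $Q$ admits optimal selection for every constant $\underline C_R>0$ if and only if (8) holds.

In both theorems, the pairwise criterion with $\lambda=\min\{1/2,\varepsilon_n^{1/30}\}$ attains (9) when the design condition holds. When it fails, the proofs give $\varepsilon_n\to0$ and $t>0$ such that, along a subsequence, the supremum in (9) is at least $1/2-o(1)$ for every rule.

The lower bounds trade variation in the signal against variation in the errors, as in variance function estimation (Wang, Brown, Cai and Levine, 2008). Here the trade must also keep the reference model accurate and the risks of the right order.

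## 5 Examples

**Designs that satisfy (7).** By Lemma 2, (7) holds if each pair contains a model whose margin exceeds a fixed positive constant. For nested models, it suffices that the second largest candidate has such a margin.

Positive margins are not necessary, however. Suppose that the candidates lie in the reference model, all leverage vectors are constant across observations, and $\bar M_{11}\ge\underline C_M$. Then $K_{qr}\mathbf 1=\bar M_{11}\mathbf 1$, and the choice $d=\ell/\bar M_{11}$ gives $F_\lambda\le\lambda\pi/\underline C_M^2$.

**Failure of alternative variance estimates.** Take $J$ pairs of observations with standard normal errors. A regressor $z$ takes the values $(2,1)$ in each pair. Model 1 has a common slope, and model 2, the reference model, has pair-specific slopes. Let $\bar Mg=0$ and $\|M(1)g\|^2=J/4$. Then $R(1)=J/4+1$ and $R(2)=J$.

Replace $g$ by $g+Az$, which leaves risks and residuals unchanged. With the estimates (2), the difference of the two criterion values changes by $2A(c\circ z)'\bar Me$, where $c_i=\ell_i/\bar M_{ii}$. Within each pair, $c\circ z$ is proportional to $(8,1/4)$, so $\bar M(c\circ z)\ne0$. If $A$ grows fast enough with $J$, the criterion therefore selects model 2 with probability tending to $1/2$. The same argument applies after demeaning.

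The Hartley–Rao–Kiefer estimator does not exist here, as each diagonal block of $\bar M\circ\bar M$ has rank one. In contrast, $\kappa(1)\to1/5$, so Theorem 1(a) applies to the pairwise criterion for every $A$.

**A zero margin is not enough.** Take $n/3$ blocks of three observations. Model 1 has a separate regressor $(\sqrt2,-1,-1)$ for each block. Model 2, the reference model, adds a separate regressor $(0,1,-1)$ for each block. Within a block,

$$h(1)=(\tfrac12,\tfrac14,\tfrac14),\qquad \bar h=(\tfrac12,\tfrac34,\tfrac34),$$

so $h_i(1)+\bar h_i=1$ and $\bar M_{ii}\ge1/4$.

Let $\delta$ equal $(1,-1,-1)$ in each block. The matrix $\mathrm{diag}(\delta)$ maps the residual direction $(\sqrt2,1,1)$ into model 1, so $K_{12}\delta=0$. For every $d$,

$$\|\ell-K_{12}d\|_1\ge\ell'\delta=n/3=\pi/3.$$

Thus (7) fails, and by Theorem 2 no rule is uniformly optimal. With a zero margin, a restriction on the signal can be indispensable.

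## 6 Concluding remarks

The residuals of the competing models can replace the outcome in leave-out variance estimates. Given Assumption 1 and a positive margin, the resulting criterion is asymptotically optimal for a signal of any strength. In the settings of Section 4, it is optimal whenever any rule can be.

We do not claim that Assumption 1(iii) or the tuning restriction in Theorem 1(b) is the weakest possible. The finite-sample choice of $\lambda$ and an extension to model averaging remain open.

## Appendix: proofs

Below, $C$ and $c_0$ denote positive constants that do not depend on $n$, $\lambda$ or the models, and may change between appearances. The symbols $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Frobenius and nuclear norms, and $\preceq$ is the positive semidefinite order.

### A.1 Two lemmas

The first lemma is a bilinear version of the inequalities of Whittle (1960).

**Lemma 1.** Let $(\xi_i,\zeta_i)$ be independent centered pairs with uniformly bounded moments of order $2m$, where $m\ge2$. For nonrandom $a$ and $A$,

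$$\|a'\xi\|_{L_m}\le C\|a\|,\qquad \|\xi'A\zeta-E\xi'A\zeta\|_{L_m}\le C\|A\|_F.$$

*Proof.* For martingale differences $X_i$, the square function inequality of Burkholder (1973) and Minkowski's inequality give $\|\sum X_i\|_{L_m}^2\le C\sum\|X_i\|_{L_m}^2$. This proves the first bound. For the second, apply the same inequality separately to $A_{ii}(\xi_i\zeta_i-E\xi_i\zeta_i)$, to $\xi_i\sum_{j<i}A_{ij}\zeta_j$, and to $\zeta_i\sum_{j<i}A_{ji}\xi_j$. For the last two, use independence and the first bound. ∎

**Lemma 2.** Fix $q\ne r$, and let $c_i=\rho_i/\max\{\bar M_{ii},\lambda^4\}$.

(i) We have $0\preceq K_{qr}\preceq I_n$, $K_{qr}\succeq\frac12\max\{\kappa(q),\kappa(r)\}I_n$, and $\sum_j|(K_{qr})_{ij}|\le\bar M_{ii}^{1/2}$.

(ii) For some $\delta$ with $\|\delta\|_\infty\le1$, the minimizer in (4) is $HK_{qr}\delta/(2\lambda)$, and

$$F_\lambda=\ell'\delta-H\|K_{qr}\delta\|^2/(4\lambda).$$

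If $K_{qr}\succeq aI_n$ with $a>0$, then $F_\lambda\le\lambda\pi/a^2$.

(iii) In Case 1, $K$ is invertible. In both cases, $\|\rho\|_1\le F_\lambda\le\pi$ and $\|\rho\|_\infty\le H/\lambda$. Moreover,

$$\|d\|_\infty\le LH,\quad \|d\|^2\le L^2H\pi,\quad \|c\|_\infty\le\lambda LH,\quad \|c\|_1\le\lambda L\pi,$$

where $L=2/\kappa(s)$ in Case 1 and $L=\lambda^{-6}$ in Case 2.

*Proof.* (i) The Schur product theorem gives $0\preceq M(q)\circ\bar M\preceq I_n\circ\bar M\preceq I_n$ and

$$M(q)\circ\bar M=\mathrm{diag}\{1-h_i(q)-\bar h_i\}+P(q)\circ\bar P\succeq\kappa(q)I_n.$$

The row bound follows from the Cauchy–Schwarz inequality and idempotency.

(ii) The first-order condition for (4) is $2\lambda d/H=K_{qr}\delta$, where $\|\delta\|_\infty\le1$ and $\delta'(\ell-K_{qr}d)=\|\ell-K_{qr}d\|_1$. Substitution gives the formula for $F_\lambda$. For the last claim, try $d=K_{qr}^{-1}\ell$ and use $\|\ell\|^2\le\|\ell\|_\infty\|\ell\|_1\le H\pi$.

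(iii) Trying $d=0$ gives $F_\lambda\le\pi$.

In Case 1, put $a_i=K_{ii}=(1-h_i(s))(1-\bar h_i)$ and $b_i=h_i(s)\bar h_i$. By Cauchy–Schwarz,

$$\sum_{j\ne i}|K_{ij}|\le\sqrt{a_ib_i}\le(a_i+b_i)/2.$$

Since $a_i-b_i\ge\kappa(s)$, each absolute row sum of $I_n-K$ is at most $1-\kappa(s)/2$. By symmetry and the Neumann series, $K^{-1}$ exists and has norm at most $2/\kappa(s)$ on both $\ell_1$ and $\ell_\infty$. The bounds follow, as $\rho=c=0$.

In Case 2, parts (i) and (ii) give $\|d\|_\infty\le H/(2\lambda)$, and hence $\|\rho\|_\infty\le H/\lambda$. Also, $\|\rho\|_1+\lambda\|d\|^2/H=F_\lambda\le\pi$. Finally, $|c_i|\le\lambda^{-4}|\rho_i|$. ∎

### A.2 Proof of Theorem 1

Only the pairs $(q,q^*)$ need to be controlled. Fix one, write $R=R(q)$, and take $n$ so large that $\mu\le1$. In part (a) every such pair is in Case 1, and we set $L=2/\underline C_\kappa$. In part (b) we set $L=\lambda^{-6}\ge2/\lambda$. The bounds of Lemma 2(iii) hold with this $L$.

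Since $R\ge R^*$, we have $\pi\le CR$, $H\le\min\{1,\omega^2R\}$ and $\|Wg\|^2\le R$. Hence, for every vector $v$,

$$\begin{aligned}\min\{H\|v\|,\sqrt\pi\|v\|_\infty\}&\le C\sqrt R\,S(v),\\ \min\{\sqrt{H\pi}\|v\|,\pi\|v\|_\infty\}&\le CR\,S(v).\end{aligned} \tag{10}$$

Put $a=Wg$, $b=\bar Mg$, $D=\mathrm{diag}(d)$ and $B=\mathrm{diag}(c)/\lambda$. Write $\lambda\tilde y=\phi+\xi$ with $\phi=E\lambda\tilde y$, so that $|\phi_i|\le1$ and $|\xi_i|\le2$. Then

$$\hat\Delta=(a+We)'D(b+\bar Me)+(\phi+\xi)'B(b+\bar Me). \tag{11}$$

Lemma 2 and (10) give

$$\begin{gathered}\|D\|_F+\|B\|_F+\|Da\|\le CL\sqrt R,\\ \|Db\|+\|Bb\|\le CL\sqrt R\,\mu,\qquad \|Bb\|_1\le CLR\mu.\end{gathered} \tag{12}$$

*Bias.* Let $\theta_i=\min\{1,\bar M_{ii}/\lambda^4\}$. Since $Kd=\ell-\rho$,

$$E\hat\Delta-\ell'\sigma^2=a'Db+\phi'Bb+\sum_i\rho_i\{\theta_iE[\tilde y_ie_i]-\sigma_i^2\}.$$

The first two terms are at most $CLR\mu$ in absolute value, by (12).

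Winsorization is nondecreasing and 1-Lipschitz, so $0\le E[\tilde y_ie_i]\le\sigma_i^2$. If $|g_i|\le1/(2\lambda)$, then

$$\sigma_i^2-E[\tilde y_ie_i]=E[(y_i-\tilde y_i)e_i]\le E\left[e_i^2\,1\{|e_i|>1/(2\lambda)\}\right]\le C\lambda^2.$$

Let $\mathcal I_1=\{i:|g_i|>1/(2\lambda)\}$ and $\mathcal I_2=\{i:\bar M_{ii}<\lambda^4\}$. Define

$$\beta=\max_{q\ne q^*}\frac1{R(q)}\sum_i|\rho_i|\left(\lambda^2+1\{i\in\mathcal I_1\cup\mathcal I_2\}\right),$$

where $\rho$ belongs to the pair $(q,q^*)$. We have shown that $|E\hat\Delta-\ell'\sigma^2|\le C(L\mu+\beta)R$.

*Fluctuations.* The centered version of (11) consists of the linear forms $a'D\bar Me$, $e'WDb$, $\phi'B\bar Me$, $\xi'Bb$, and the centered versions of $e'WD\bar Me$ and $\xi'B\bar Me$. By Lemma 1 and (12), its $L_m$ norm is at most $CL\sqrt R$. Further, for $k\in\{q,q^*\}$,

$$GC_p^0(k)-e'e-R(k)=2g'M(k)e-\{e'P(k)e-h(k)'\sigma^2\}.$$

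This has mean zero and $L_m$ norm at most $C\sqrt R$.

Apply Markov's inequality and sum over $q$. For any $x>1$, with probability at least $1-x^{-m}$,

$$|T(q,q^*)-R(q)+R^*|\le\eta R(q)\quad\text{for all }q,\qquad \eta=C\{L(\mu+x\nu^{1/m})+\beta\}.$$

*Selection.* On this event, if $\eta<1$, antisymmetry gives

$$PC_p(q^*)\le\max_r\{R^*-(1-\eta)R(r)\}=\eta R^*.$$

Also,

$$(1-\eta)R(\hat q)-R^*\le T(\hat q,q^*)\le PC_p(\hat q)\le PC_p(q^*).$$

Therefore, whenever $\eta<1$,

$$\Pr\left\{\frac{R(\hat q)}{R^*}\le\frac{1+\eta}{1-\eta}\right\}\ge1-x^{-m}. \tag{13}$$

In part (a), $\beta=0$, and the claim follows. In part (b), it remains to show that $\beta\to0$. The term with $\lambda^2$ contributes $O(\lambda^2)$, because $\|\rho\|_1\le\pi$.

Under (b1), the ratio in (7) is nondecreasing in $\lambda$, so its maximum tends to zero along any sequence $\lambda\to0$. Thus $\|\rho\|_1\le o(1)(\pi+1/\lambda)$ uniformly in $q$. Since $\nu^{1/m}\ge(R^*)^{-1/2}$, the tuning condition implies $1/\lambda=o(R^*)$. Hence $\beta\to0$.

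Under (b2), $\mathcal I_2$ is eventually empty. By Lemma 2(iii) and (10),

$$\sum_{i\in\mathcal I_1}|\rho_i|\le2\lambda\sum_i|\rho_i||g_i|\le2\lambda\min\left\{\sqrt{H\pi/\lambda}\,\|g\|,\ \pi\|g\|_\infty\right\}\le C\sqrt\lambda\,R\,S(g).$$

Under (b3), $S(g)\le\|g\|/\sqrt{R^*}=O(1)$, so the same bound handles $\mathcal I_1$. For $i\in\mathcal I_2$, Lemma 2(i)–(ii) gives $|\rho_i|\le|\ell_i|+\lambda/2$. By (8), the sum over $\mathcal I_2$ is $o(n)$ uniformly in $q$. ∎

### A.3 A lower bound

For a positive semidefinite matrix $\Gamma$ and a collection $Q'\subseteq Q$, define

$$R_0(k)=\mathrm{tr}\{M(k)\Gamma\}+p(k),\qquad R_0^*=\min_{k\in Q'}R_0(k).$$

**Lemma 3.** Suppose that, along a subsequence, there are $q,r\in Q'$, a matrix $\Gamma$ and a vector $u$ such that $\|u\|_\infty\le1/2$ and $\pm\,\mathrm{diag}(u)\preceq\Gamma/2$. Suppose also that

1. $R_0(q)/R_0^*\to1$ and $R_0(r)/R_0^*\to1$;
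2. $\ell'u\ge c_0R_0^*$;
3. $\mathrm{tr}(\bar M\Gamma)=o(R_0^*)$;
4. $(1+\|\Gamma\|^2)\sum_{k\in Q'}R_0(k)^{-2}\to0$.

Then there are $\varepsilon_n\to0$ and $t>0$ such that, along this subsequence, the supremum in (9) for $Q'$ is at least $1/2-o(1)$ for every rule.

*Proof.* Let $U=\mathrm{diag}(u)$. Consider two mixtures, indexed by $\pm$, in which $g$ and $e$ are independent and

$$g\sim N(0,\Gamma\mp U),\qquad e\sim N(0,I_n\pm U).$$

In both, $y\sim N(0,\Gamma+I_n)$. The expectation of $R(k)$ over $g$ is

$$R_\pm(k)=R_0(k)\mp\mathrm{tr}\,U\pm2h(k)'u.$$

It lies between $R_0(k)/2$ and $3R_0(k)/2$, because both covariance matrices lie between one half and three halves of their unperturbed values.

Lemma 1 with $m=4$, applied to standardized normal variables, bounds the fourth central moment of $R(k)$ by $C\|\Gamma\|^2R_0(k)^2$. Condition 4 then gives

$$\max_{k\in Q'}|R(k)/R_\pm(k)-1|\xrightarrow{P}0.$$

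Consequently $\nu\xrightarrow{P}0$. Condition 3 gives $\mu^2\le\|\bar Mg\|^2/R^*\xrightarrow{P}0$. For a slowly vanishing $\varepsilon_n$, both mixtures therefore assign probability tending to one to $\Theta(Q',\varepsilon_n)$.

For every $k\in Q'$ we have $R_+(k)+R_-(k)\ge2R_0^*$, whereas

$$R_+(r)+R_-(q)=R_0(q)+R_0(r)-2\ell'u\le\{2-2c_0+o(1)\}R_0^*.$$

For large $n$, each $k$ thus satisfies at least one of

$$R_+(k)\ge(1+c_0/2)R_+(r),\qquad R_-(k)\ge(1+c_0/2)R_-(q).$$

Any rule has the same distribution under the two mixtures. Under one of them, it selects a model satisfying the corresponding inequality with probability at least $1/2$. The claim follows with $t=c_0/4$. ∎

The conclusion persists if $\Theta$ is further restricted to a set whose probability tends to one under both mixtures.

### A.4 Proof of Theorem 2

If (7) holds for $Q$, it holds for every subcollection. Theorem 1(b1) with $\lambda=\min\{1/2,\varepsilon_n^{1/30}\}$ then applies along every sequence of parameters in $\Theta$, which gives (9).

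Suppose that (7) fails. Along a subsequence there are $\lambda\to0$ and pairs $(q,r)$ with $F_\lambda\ge c_0(\pi+1/\lambda)$. As $F_\lambda\le\pi$, we have $\pi\to\infty$. Write $K=K_{qr}$ and $W=\frac12\{M(q)+M(r)\}$.

*Step 1: a sparse, nearly unidentified variance direction.* If $H\le\underline C_M/2$, both margins are at least $\underline C_M/2$, and Lemma 2 gives $F_\lambda\le C\lambda\pi$. This is impossible for large $n$, so $H>\underline C_M/2$. Lemma 2(ii) then supplies $\delta$ with

$$\|\delta\|_\infty\le1,\qquad \ell'\delta\ge c_0\pi,\qquad \|K\delta\|^2\le C\lambda\pi.$$

Let $\Lambda=I_n\circ\bar M$, so that $\Lambda-K=\frac12\{P(q)+P(r)\}\circ\bar M$. The absolute row sums of this matrix are at most one. For any $\alpha$ with $\|\alpha\|_\infty\le1$ and any model $k$,

$$\alpha'\{P(k)\circ\bar M\}\delta\le\|\mathrm{diag}(\alpha)P(k)\|_F\,\|P(k)\mathrm{diag}(\delta)\bar M\|_F\le p(k).$$

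Hence $w=\underline C_M\Lambda^{-1}(\Lambda-K)\delta$ satisfies $\|w\|_\infty\le1$ and $\|w\|_1\le\pi$. Also $\|w-\underline C_M\delta\|\le\|K\delta\|$. Since $\|\ell\|\le\sqrt\pi$, it follows that

$$\ell'w\ge c_0\pi,\qquad w'Kw\le\|w\|\,\|Kw\|\le C\sqrt\lambda\,\pi.$$

Put $J=\frac18\log(1/\lambda)$. The identity $\int_0^\infty\min\{x^2/t,t\}\,dt/t=2|x|$ shows that some $t\in[\lambda^{1/4},\lambda^{1/8}]$ satisfies

$$\sum_i\min\{w_i^2/t,t\}\le2\pi/J.$$

Let $v_i=w_i1\{|w_i|>t\}$, and let $n_v$ be the number of nonzero entries of $v$. Then

$$n_v\le\frac{2\pi}{Jt},\qquad \|w-v\|^2\le\frac{2\pi t}{J},\qquad |\ell'(w-v)|\le t\pi.$$

In particular, $v'Kv\le C\sqrt\lambda\,\pi+4\pi t/J$. We conclude that $\|v\|_\infty\le1$, $\|v\|_1\le\pi$, and

$$\ell'v\ge c_0\pi,\qquad v'Kv=o(\pi),\qquad n_v\,v'Kv=o(\pi^2). \tag{14}$$

*Step 2: the signal covariance.* Let $V=\mathrm{diag}(v)$, and let $\Pi$ project on the sum of the column spaces of $q$ and $r$. Then $\mathrm{tr}\,\Pi\le\pi$, $\Pi\preceq\bar P$, $\Pi$ commutes with $W$, and $I_n-\Pi\preceq W$. With $X=(I_n-\Pi)V\bar M$,

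$$V=\bar PV\bar P+(\Pi V\bar M+\bar MV\Pi)+Y,\qquad Y=X+X'-\bar MX.$$

We dominate these three terms in turn. For a symmetric matrix $A$, write $|A|=(A^2)^{1/2}$.

First, with $G=(\bar P-\Pi)|V|(\bar P-\Pi)$,

$$\pm\bar PV\bar P\preceq\bar P|V|\bar P\preceq2\Pi+2G.$$

Here $G\preceq I_n$ and $\mathrm{tr}\,G\le\pi$.

Second, let $\tau=\pi^{-1/4}$. The inequality $\pm(A_1A_2'+A_2A_1')\preceq A_1A_1'+A_2A_2'$ gives

$$\pm(\Pi V\bar M+\bar MV\Pi)\preceq(W+\tau I_n)^{-1}\Pi+Z_1,\qquad Z_1=\bar MV(W+\tau I_n)\Pi V\bar M.$$

By (14), $\mathrm{tr}\,Z_1\le v'Kv+\tau\pi=o(\pi)$.

Third, $\pm Y\preceq|Y|$. The matrix $X$ has rank at most $n_v$, and $\|X\|_F^2\le v'Kv$. By (14),

$$\mathrm{tr}|Y|\le3\|X\|_*\le3\sqrt{n_v\,v'Kv}=o(\pi).$$

Now define

$$f(x)=\frac{1/2+\tau}{x+\tau},\qquad Z=Z_1+|Y|,\qquad \Gamma=f(W)\Pi+G+Z.$$

On $[0,1]$ we have $f(x)\ge1/2$ and $1/(x+\tau)\le2f(x)$. The three bounds therefore give $\pm V\preceq6\Gamma$, so $u=v/12$ satisfies $\pm\,\mathrm{diag}(u)\preceq\Gamma/2$. Moreover,

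$$\|\Gamma\|\le C\pi^{1/4},\qquad \mathrm{tr}(\bar M\Gamma)\le\mathrm{tr}\,Z=o(\pi).$$

*Step 3: the two models tie.* Direct multiplication shows that $P(r)-P(q)$ anticommutes with $W-I_n/2$, a standard property of two projections (Avron, Seiler and Simon, 1994). By cyclicity of the trace,

$$\mathrm{tr}\left[\{P(r)-P(q)\}(W-I_n/2)^j\right]=0\qquad\text{for } j\ge1.$$

Interpolate $f$ by a polynomial on the spectrum of $W$ and at $1/2$, where $f(1/2)=1$. This yields

$$\mathrm{tr}\left[\{M(q)-M(r)\}f(W)\Pi\right]=p(r)-p(q).$$

Also $M(q)G=M(r)G=G$. Apart from the contribution of $Z$, which is $o(\pi)$, both $R_0(q)$ and $R_0(r)$ therefore equal

$$A_0=\mathrm{tr}\{Wf(W)\Pi\}+\mathrm{tr}\,G+\pi/2,\qquad \pi/2\le A_0\le C\pi.$$

All conditions of Lemma 3 hold for $Q'=\{q,r\}$. This proves part (b).

*Step 4: nested models.* Suppose that $q$ is contained in $r$; the other order is symmetric. Then $f(W)\Pi=P(r)+P(q)/(2\tau)$ and $A_0=p(r)+\mathrm{tr}\,G$.

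If $k$ is contained in $r$, then

$$R_0(k)\ge\{p(r)-p(k)\}+\mathrm{tr}\,G+p(k)=A_0.$$

If $k$ contains $r$, then $G\preceq I_n$ gives

$$R_0(k)\ge p(k)+\mathrm{tr}\,G-\mathrm{tr}\left[\{P(k)-P(r)\}G\right]\ge A_0.$$

Finally, $R_0(k)\ge\max\{p(k),\pi/2\}$ and the $p(k)$ are distinct integers, so $\sum_kR_0(k)^{-2}\le C/\pi$. Lemma 3 thus applies with $Q'=Q$, which proves part (a). ∎

### A.5 Proof of Theorem 3

Sufficiency follows from Theorem 1(b3).

If (8) fails, the triangle inequality gives a subsequence, numbers $t_n\to0$ and models $r$ such that

$$\sum_{i\in\mathcal I}\{\bar h_i-h_i(r)\}\ge c_0n,\qquad \mathcal I=\{i:\bar M_{ii}\le t_n\}.$$

Let $v$ be the indicator vector of $\mathcal I$, and put

$$u=v/4,\qquad \Gamma=\bar P+\bar M\,\mathrm{diag}(v)\bar M.$$

Then $0\preceq\mathrm{diag}(u)\preceq\Gamma/2$, $\|\Gamma\|\le1$, and $\mathrm{tr}(\bar M\Gamma)\le nt_n$. For every $k\in Q$,

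$$R_0(k)=p(\bar q)+\sum_{i\in\mathcal I}\bar M_{ii}=\mathrm{tr}\,\Gamma\in[c_0n,n].$$

As $|Q|=o(n^2)$, Lemma 3 applies to the pair $(\bar q,r)$ with $Q'=Q$.

Under both mixtures, $\|g\|^2$ has mean at most $3n/2$ and variance $O(n)$. Thus $\|g\|^2\le2n$ and $R^*\ge c_0n/3$ with probability tending to one. The lower bound therefore holds in the restricted class with $\underline C_R=c_0/3$. ∎
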